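\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Toeplitz determinants when past and future intersect]
{A sharp lower bound for Toeplitz determinants when past and future intersect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10; secondary 60G25, 42C05, 47B35.}

\begin{abstract}
Consider a multivariate stationary process with invertible innovation
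covariance $V$, and let $\Delta_n$ be its $n$th block Toeplitz determinant
divided by $(\det V)^n$. We prove that $\sum n^{-1/2}\Delta_n^{-2/m}<\infty$
if the past and the future share $m\ge1$ dimensions. Examples show that this
test is exact for majorants $n^{m/4}L_n^{m/2}$ with $L_n$ nondecreasing.
We obtain sharp thresholds, in terms of prediction errors and of partial
autocorrelations, for the intersection of past and future property. If the
process has a spectral density and $\Delta_n$ grows at most polynomially along
a subsequence, we characterize the property by explicit spectral integrals.
No superpolynomial bound on $\Delta_n$ suffices for this characterization.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Throughout, $\{X(k):k\in\Z\}$ is a centered, weakly stationary process with
values in $\C^{q\times1}$, called a {\em $q$-variate process}\/ for short. Its
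entries span a Hilbert space $M$ with inner product $E[y_1\overline{y_2}]$.
For $I\subset\Z$, let $M_I$ be the closed span of the entries of $X(k)$,
$k\in I$, and put
\[
\Y:=M_{(-\infty,-1]}\cap M_{[0,\infty)}.
\]
The process is {\em completely nondeterministic}\/ (CND) if $\Y=\{0\}$. It has
the {\em intersection of past and future}\/ property if
\begin{equation}
M_{(-\infty,-1]}\cap M_{[-n,\infty)}=M_{[-n,-1]},\qquad n\in\N.
\tag{IPF}
\end{equation}

Inoue, Kasahara and Pourahmadi \cite[Theorems 3.1 and 3.5]{IKP} proved that
(CND) always implies (IPF), and that the two are equivalent under the condition
\begin{equation}
\mbox{$\{X(k)\}$ has a spectral density $w$, and $\log\det w$ is integrable.}
\tag{A}
\end{equation}
Extending a univariate result of \cite{I}, they deduced (IPF) from the
integrability of $w^{-1}$. They also showed, by the example
$w(z)=|1+z|BB^*$ with $B$ invertible, that integrability is not necessary.
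The property is used to compute finite prediction errors and partial
autocorrelations by alternating projections (\cite{I,IKP2}). Here we go in the
opposite direction, and determine how small these quantities can be when (IPF)
fails.

Let $V_n$ and $V$ be the covariance matrices of the errors in predicting $X(0)$
from $M_{[-n,-1]}$ and from $M_{(-\infty,-1]}$, respectively. Our standing
assumption, which is weaker than (A), is Szeg\H{o}'s condition
\begin{equation}
\det V>0.
\tag{S}
\end{equation}
Let $\Gamma_n$ be the $nq\times nq$ covariance matrix of $X(1),\dots,X(n)$, and
define
\[
\Delta_n:=\frac{\det\Gamma_n}{(\det V)^n},\qquad
\delta_n:=\log\frac{\det V_n}{\det V}.
\]
Our main result (Theorem \ref{thm:main} below) is that, under (S) and for
$m\in\N$,
\[
\dim\Y\ge m\quad\Longrightarrow\quad
\sum_{n=1}^\infty\frac1{n^{1/2}\Delta_n^{2/m}}<\infty
\quad\Longrightarrow\quad\frac{\Delta_n}{n^{m/4}}\to\infty.
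\]
No smoothness of the spectrum is assumed. The bound is exact for every $m$ and
$q$: if $L_n\ge1$ is nondecreasing, then a process satisfying (A),
$\dim\Y=m$ and $\Delta_n=O(n^{m/4}L_n^{m/2})$ exists if and only if
$\sum1/(nL_n)<\infty$ (Theorem \ref{thm:sharp}).

Let $\alpha_n$ be the partial autocorrelation matrix at lag $n+1$. We show that,
under (S), either of the inequalities
\begin{equation}
\delta_n\le\frac1{4n}\Bigl(1+\frac2{\log n}\Bigr),\qquad\quad
\|\alpha_n\|\le\frac1{2n}\Bigl(1+\frac1{\log n}\Bigr),
\label{eq:thresholds}
\end{equation}
if valid for all large $n$, implies (IPF), and that neither coefficient of
$1/\log n$ can be increased (Corollaries \ref{cor:rates} and
\ref{cor:rates-sharp}). The example of \cite{IKP} has
$\|\alpha_n\|=1/(2n+3)$, so to first order it lies on the boundary.
We also show that, under (A) and
\begin{equation}
\liminf_{n\to\infty}\frac{\log\Delta_n}{\log n}<\infty,
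\tag{PG}
\end{equation}
(IPF) holds if and only if
\begin{equation}
\int_\T\frac{aw(z)a^*}{|z-\zeta|^2}\,\sigma(dz)=\infty
\quad\mbox{for all $\zeta\in\T$ and $a\in\C^{1\times q}\setminus\{0\}$},
\label{eq:test}
\end{equation}
where $\sigma$ is the normalized Lebesgue measure on the unit circle $\T$
(Corollary \ref{cor:spectral}). Condition (PG) covers all processes with
$\delta_n=O(1/n)$. It cannot be replaced by $\Delta_n\le n^{\kappa_n}$, however
slowly $\kappa_n\to\infty$ (Theorem \ref{thm:cantor}).

The spectral theory of (CND) goes back to Levinson and McKean \cite{LM} and
Bloomfield, Jewell and Hayashi \cite{BJH}; see \cite{KIP} for the multivariate
case. In these works the criteria are expressed by outer factors of $w$. The
relation of (CND) to the sequence $\{\alpha_n\}$ is studied, for $q=1$, by
Kasahara and Bingham \cite{KB} and, as uniqueness in inverse scattering, by
Golinskii, Kheifets, Peherstorfer and Yuditskii \cite{GKPY}. Their results
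include the strong Szeg\H{o} class, in which $\Delta_n$ is bounded.

The closest quantitative results that we know concern the singular part of a
scalar measure. If $\sum_{k\le n}(k+1)|\alpha_k|^2\le\gamma\log n$ for all large
$n$, then there are at most $4\gamma$ point masses (Simon
\cite[Theorem 10.12.7]{S}) and no singular continuous part (Damanik \cite{D}).
The $L^2$-space of the singular part is a subspace of $\Y$, in general a proper
one, and our theorem contains both results (Corollary \ref{cor:singular}).
The proof of Lemma \ref{lem:finite} below uses a matrix form of the almost
orthogonality argument of Kiselev, Last and Simon \cite{KLS}, which also
underlies Simon's bound. To reach it, we first show that (PG) makes $\Y$
finite-dimensional, and then use a shift operator on $\Y$ in place of the point
masses.

\section{Preliminaries}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and
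$\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms of a matrix. Constants
$c,C>0$ and those implied by $O(\cdot)$ do not depend on the running index.

Let $\mu$ be the spectral measure, so that
$E[X(k)X(0)^*]=\int_\T z^{-k}\mu(dz)$. We identify $M$ with the space $L^2(\mu)$
of row vector functions through $aX(k)\leftrightarrow az^{-k}$. Let $U$ be the
unitary operator on $M$ with $UX(k)=X(k+1)$; thus $U^{-1}$ is multiplication by
$z$. If $w$ is the density of the absolutely continuous part of $\mu$, then (S)
is equivalent to the integrability of $\log\det w$, and
$\log\det V=\int\log\det w\,d\sigma$ (see \cite{WM}). Hence (A) holds exactly
when (S) holds and $\mu$ is absolutely continuous. If $q=1$ and (S) holds, then
the singular part $\mu_s$ corresponds to the remote past
(\cite[Chapter XII, \S4]{Do}), and likewise to the remote future, so that
\begin{equation}
L^2(\mu_s)\subset\Y.
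\label{eq:singular}
\end{equation}

Assume (S). We have $\det\Gamma_{n+1}/\det\Gamma_n=\det V_n\ge\det V$, and the
same ratio is the determinant of the error covariance for predicting $X(-1)$
from $M_{[0,n-1]}$. Therefore, for $k\in\Z$ and $a\in\C^{1\times q}\setminus\{0\}$,
\begin{equation}
aX(k)\notin M_{(-\infty,k-1]},\qquad aX(k)\notin M_{[k+1,\infty)}.
\label{eq:nondet}
\end{equation}

We recall the normalized Levinson recursion (cf.\ \cite{MVK}). For $s,t\in\Z$
with $n:=s+t\ge0$, let $W(s,t):=M_{[-s,t-1]}$, which is $\{0\}$ if $n=0$.
Start from $f(s,-s):=V_0^{-1/2}X(-s)$ and $b(s,-s):=V_0^{-1/2}X(-s-1)$, and
define
\[
\alpha_n:=E[f(s,t)b(s,t)^*],\qquad
\rho_n:=(I_q-\alpha_n\alpha_n^*)^{1/2},\qquad
\tilde\rho_n:=(I_q-\alpha_n^*\alpha_n)^{1/2},
\]
\begin{equation}
\begin{aligned}
\rho_nf(s+1,t)&=f(s,t)-\alpha_nb(s,t),\\
\tilde\rho_nb(s,t+1)&=b(s,t)-\alpha_n^*f(s,t).
\end{aligned}
\label{eq:levinson}
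\end{equation}
By induction on $n$, the entries of $f(s,t)$ and of $b(s,t)$ form orthonormal
bases of $W(s,t+1)\ominus W(s,t)$ and $W(s+1,t)\ominus W(s,t)$, respectively.
These spaces have dimension $q$ by (\ref{eq:nondet}), whence $\|\alpha_n\|<1$.
Moreover, $Uf(s,t)=f(s-1,t+1)$ and $Ub(s,t)=b(s-1,t+1)$, so that $\alpha_n$
depends only on $n$. Put
\[
\beta_n:=\|\alpha_n\|,\qquad T_n:=\sum_{k\ge n}\beta_k^2,\qquad
\ell_n:=-\log\det(I_q-\alpha_n\alpha_n^*)\ge\|\alpha_n\|_2^2.
\]
From (\ref{eq:levinson}) we get $\det V_{n+1}=e^{-\ell_n}\det V_n$. Hence
$\delta_n=\sum_{k\ge n}\ell_k$, the sum $T_0$ is finite, and
\begin{equation}
\log\Delta_n=\sum_{j=0}^{n-1}\delta_j=\sum_{k=0}^\infty\min(k+1,n)\,\ell_k
\ge\sum_{k<n}(k+1)\|\alpha_k\|_2^2+nT_n.
\label{eq:Delta}
\end{equation}
In particular, $\Delta_n$ is nondecreasing and $\Delta_n\ge1$.

For $y\in\Y$ and $s,t\ge0$, we define two row vectors and a number by
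\[
u_y(s,t):=E[yf(s,t)^*],\quad v_y(s,t):=E[yb(s,t)^*],\quad
D_y(s,t):=\dist(y,W(s,t))^2.
\]
With $n=s+t$, the recursion (\ref{eq:levinson}) becomes
\begin{equation}
\begin{aligned}
u_y(s+1,t)&=\{u_y(s,t)-v_y(s,t)\alpha_n^*\}\rho_n^{-1},\\
v_y(s,t+1)&=\{v_y(s,t)-u_y(s,t)\alpha_n\}\tilde\rho_n^{-1}.
\end{aligned}
\label{eq:forward}
\end{equation}
Since $\rho_n^{-2}\alpha_n=\alpha_n\tilde\rho_n^{-2}$, its inverse is
\begin{equation}
\begin{aligned}
u_y(s,t)&=u_y(s+1,t)\rho_n^{-1}+v_y(s,t+1)\tilde\rho_n^{-1}\alpha_n^*,\\
v_y(s,t)&=v_y(s,t+1)\tilde\rho_n^{-1}+u_y(s+1,t)\rho_n^{-1}\alpha_n.
\end{aligned}
\label{eq:backward}
\end{equation}
By Pythagoras' theorem,
\begin{equation}
\begin{aligned}
|u_y(s,t)|^2&=D_y(s,t)-D_y(s,t+1),\\
|v_y(s,t)|^2&=D_y(s,t)-D_y(s+1,t).
\end{aligned}
\label{eq:energy}
\end{equation}
As $y\in M_{(-\infty,-1]}$, we have $D_y(s,0)\to0$, and so
\begin{equation}
\sum_{n=0}^\infty|v_y(n,0)|^2=\|y\|^2.
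\label{eq:parseval}
\end{equation}

\begin{lemma}\label{lem:tail}
Assume {\rm (S)}. For $y\in\Y\setminus\{0\}$ and $s,t\ge0$, we have
$D_y(s,t)>0$ and
\[
\max\{|u_y(s,t)|^2,|v_y(s,t)|^2\}\le T_{s+t}D_y(s,t)\le T_{s+t}\|y\|^2.
\]
\end{lemma}

\begin{proof}
If $D_y(s,t)=0$, then $y$ is a finite sum $\sum a_kX(k)$. By (\ref{eq:nondet}),
the largest $k$ with $a_k\ne0$ is negative and the smallest is nonnegative,
which is impossible.

Let $n=s+t$. Since $y\in M_{(-\infty,t-1]}$, the component of $y$ orthogonal to
$W(s,t)$ is $\sum_{j\ge0}v_y(s+j,t)b(s+j,t)$. Iterating the first equation of
(\ref{eq:levinson}), we find
\[
E[f(s,t)b(s+j,t)^*]=\rho_n\cdots\rho_{n+j-1}\alpha_{n+j},
\]
a matrix of norm at most $\beta_{n+j}$. Thus
\[
|u_y(s,t)|\le\sum_{j\ge0}\beta_{n+j}|v_y(s+j,t)|\le\{T_nD_y(s,t)\}^{1/2}.
\]
The bound for $v_y$ follows in the same way from $y\in M_{[-s,\infty)}$ and the
second equation of (\ref{eq:levinson}).
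\end{proof}

We now introduce the shift on $\Y$. The sum $M_{\{-1\}}+M_{[0,\infty)}$ is
closed, hence equal to $M_{[-1,\infty)}$, and it is direct by
(\ref{eq:nondet}). For $y\in\Y$, we can therefore write uniquely
\begin{equation}
U^{-1}y=Sy+aX(-1),\qquad Sy\in M_{[0,\infty)},\quad a\in\C^{1\times q}.
\label{eq:S}
\end{equation}
Clearly $Sy$ lies in $M_{(-\infty,-1]}$ too, so $S$ is a linear operator on
$\Y$. If $s\ge1$ and $t\ge0$, then $aX(-1)\in W(s,t)$, whence
\begin{equation}
(u_{Sy},v_{Sy},D_{Sy})(s,t)=(u_y,v_y,D_y)(s-1,t+1).
\label{eq:shift}
\end{equation}

\begin{lemma}\label{lem:eigen}
Assume {\rm (S)}. Let $y\in\Y\setminus\{0\}$ and $Sy=\lambda y$, and write
$u_n:=u_y(n,0)$, $v_n:=v_y(n,0)$. Then $|\lambda|=1$, and for all $n\ge0$ we
have $|u_n|=|v_n|>0$ and
\begin{equation}
u_{n+1}=(u_n-v_n\alpha_n^*)\rho_n^{-1},\qquad
\lambda v_{n+1}=(v_n-u_n\alpha_n)\tilde\rho_n^{-1}.
\label{eq:eigen}
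\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:shift}), $|\lambda|^2D_y(n+1,0)=D_y(n,1)$. By (\ref{eq:energy}) and
Lemma \ref{lem:tail}, both $D_y(n+1,0)$ and $D_y(n,1)$ lie between
$(1-T_n)D_y(n,0)$ and $D_y(n,0)>0$. Letting $n\to\infty$, we get $|\lambda|=1$.
Then $D_y(n+1,0)=D_y(n,1)$, that is, $|v_n|=|u_n|$. The recursion
(\ref{eq:eigen}) follows from (\ref{eq:forward}) and (\ref{eq:shift}). It is
invertible, so $u_n=v_n=0$ for one $n$ would give the same for all $n$,
contrary to (\ref{eq:parseval}).
\end{proof}

\begin{lemma}\label{lem:pole}
If $\zeta\in\T$, $a\in\C^{1\times q}$ and
$\int|z-\zeta|^{-2}a\mu(dz)a^*<\infty$, then $az/(z-\zeta)\in\Y$.
\end{lemma}

\begin{proof}
For $0<r<1$, expansion in geometric series shows that
$az/(z-r\zeta)\in M_{[0,\infty)}$ and $arz/(rz-\zeta)\in M_{(-\infty,-1]}$.
Since $|rz-\zeta|=|z-r\zeta|\ge|z-\zeta|/2$ on $\T$, both functions tend to
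$az/(z-\zeta)$ in $L^2(\mu)$ as $r\uparrow1$, by dominated convergence.
\end{proof}

\section{The lower bound}\label{sec:3}

Our first estimate has a poor constant, but it applies when $\Y$ is
infinite-dimensional.

\begin{lemma}\label{lem:infinite}
Assume {\rm (S)}. If $\dim\Y\ge m\ge1$, then
\[
\liminf_{n\to\infty}\frac{\log\Delta_n}{\log n}\ge\frac1{132}\sqrt{\frac mq}.
\]
In particular, {\rm (PG)} implies $\dim\Y<\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of square-summable
$\C^{1\times q}$-valued functions on $\{0,1,\dots\}\times\{1,2\}$. For $y\in\Y$
and $n\ge0$, define $x_n(y)\in\mathcal H$ by
\[
x_n(y)(i,1):=\frac{u_y(n-i,i)}{(i+1)^{1/4}},\qquad
x_n(y)(i,2):=\frac{v_y(i,n-i)}{(i+1)^{1/4}}\qquad(0\le i\le n),
\]
the other components being zero. By Lemma \ref{lem:tail} and (\ref{eq:Delta}),
for $n\ge1$,
\begin{equation}
\|x_n(y)\|^2\le4(n+1)^{1/2}T_n\|y\|^2\le6n^{-1/2}(\log\Delta_n)\|y\|^2.
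\label{eq:xn}
\end{equation}
We will compare this decay with the rate at which volumes can change.

By (\ref{eq:backward}),
\begin{equation}
x_n(y)=(1-\beta_n^2)^{-1/2}(Q_n+R_n)x_{n+1}(y),
\label{eq:transfer}
\end{equation}
where $Q_n$ and $R_n$ are operators of finite rank on $\mathcal H$, independent
of $y$, of the following form. The operator $Q_n$ is a block diagonal
contraction. The only nonzero $q\times q$ blocks of $R_n$ are in the positions
$((i,1),(j,2))$ and $((i,2),(j,1))$ with $i+j=n$, and their norms are at most
$\beta_n\{(j+1)/(i+1)\}^{1/4}$. Let $K_n$ be the scalar matrix with these bounds
as entries and with zeros elsewhere, and put $\eta_n:=(n+1)\beta_n^2$. Then
\[
\|K_n\|_2^2=2\beta_n^2\sum_{i+j=n}\Bigl(\frac{j+1}{i+1}\Bigr)^{1/2}\le4\eta_n,
\]
and hence
\begin{equation}
\|R_n\|_2\le2\sqrt{q\eta_n}\le\sqrt q\,(1+\eta_n).
\label{eq:single}
\end{equation}

Let $J$ be an interval of indices with $\sum_{k\in J}\eta_k\le1/16$. The
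matrices $K_k$ have disjoint supports, so $K_J:=\sum_{k\in J}K_k$ satisfies
$\|K_J\|_2\le1/2$. Write the ordered product $\prod_{k\in J}(Q_k+R_k)$ as
$Q_J+R_J$, where $Q_J:=\prod_{k\in J}Q_k$ is a contraction. On expanding the
product, we see that the norms of the blocks of $R_J$ are bounded by the
corresponding entries of $\sum_{p\ge1}K_J^p$. Therefore
\begin{equation}
\|R_J\|_2\le\sqrt q\sum_{p\ge1}2^{-p}=\sqrt q.
\label{eq:interval}
\end{equation}
For a contraction $Q$ and an operator $R$ with singular values
$s_1(R)\ge s_2(R)\ge\cdots$, the $m$th exterior power of $Q+R$ has norm
\begin{equation}
\prod_{j=1}^ms_j(Q+R)\le\prod_{j=1}^m\{1+s_j(R)\}\le\exp(\sqrt m\,\|R\|_2).
\label{eq:wedge}
\end{equation}

Take orthonormal $y_1,\dots,y_m\in\Y$, and put
$\omega_n:=\|x_n(y_1)\wedge\dots\wedge x_n(y_m)\|$. The kernels of the maps
$x_n$ on the span of the $y_j$ decrease with $n$ by (\ref{eq:transfer}), and
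their intersection is $\{0\}$ by (\ref{eq:parseval}). Hence $\omega_{n_0}>0$ for
some $n_0$.

For $n>n_0$, partition $[n_0,n-1]$ from left to right by taking alternately a
maximal, possibly empty, interval $J$ with $\sum_{k\in J}\eta_k\le1/16$ and a
single index. The sum of $\eta_k$ over each complete pair exceeds $1/16$, while
$\sum_{k<n}\eta_k\le\log\Delta_n$. So there are at most $16\log\Delta_n+1$
pairs, counting an incomplete last one. By (\ref{eq:single}) and
(\ref{eq:interval}), the Hilbert--Schmidt norms of the corresponding remainders
add up to at most $\sqrt q\,(33\log\Delta_n+2)$. Since
$\prod_k(1-\beta_k^2)>0$, it follows from (\ref{eq:transfer}), (\ref{eq:wedge})
and (\ref{eq:xn}) that
\[
0<\omega_{n_0}\le C\Delta_n^{33\sqrt{mq}}\,\omega_n
\le C\Delta_n^{33\sqrt{mq}}\,(6n^{-1/2}\log\Delta_n)^{m/2}.
\]
Taking logarithms, we obtain the assertion.
\end{proof}

The sharp constant comes from the next lemma.

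\begin{lemma}\label{lem:finite}
Assume {\rm (S)}, and let $e_1,\dots,e_r$ be linearly independent eigenvectors
of $S$. Then
\[
\Delta_n^{-2}\le Cn^{r/2}\prod_{j=1}^r|u_{e_j}(n,0)|^2,\qquad n\ge1.
\]
\end{lemma}

\begin{proof}
Fix an eigenvalue $\lambda$, to which $r_\lambda\ge1$ of the $e_j$ belong. Let
$\bu_n$ and $\bv_n$ be the $r_\lambda\times q$ matrices whose rows are
$u_{e_j}(n,0)$ and $v_{e_j}(n,0)$ for these $j$. Lemma \ref{lem:eigen}, applied
to all linear combinations of these eigenvectors, shows that $\bu_n,\bv_n$
satisfy (\ref{eq:eigen}) and that
\[
N_n=N_n^\lambda:=\bu_n\bu_n^*=\bv_n\bv_n^*
\]
is positive definite. The matrices $\hat\bu_n:=N_n^{-1/2}\bu_n$ and
$\hat\bv_n:=N_n^{-1/2}\bv_n$ have orthonormal rows. Thus
\[
\Theta_n^\lambda:=\bu_n^*N_n^{-1}\bv_n=\hat\bu_n^*\hat\bv_n
\quad\mbox{satisfies}\quad\|\Theta_n^\lambda\|_2^2=r_\lambda.
\]
Since $\beta_n\to0$, we obtain from (\ref{eq:eigen})
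\begin{gather*}
N_n^{-1/2}\bu_{n+1}=\hat\bu_n-\hat\bv_n\alpha_n^*+O(\beta_n^2),\qquad
N_n^{-1/2}\bv_{n+1}=\bar\lambda\hat\bv_n+O(\beta_n),\\
N_n^{-1/2}N_{n+1}N_n^{-1/2}
=I_{r_\lambda}-\hat\bv_n\alpha_n^*\hat\bu_n^*-\hat\bu_n\alpha_n\hat\bv_n^*
+O(\beta_n^2).
\end{gather*}
Consequently,
\begin{gather}
\log\det N_{n+1}^\lambda-\log\det N_n^\lambda
=-2\re\tr(\Theta_n^\lambda\alpha_n^*)+O(\beta_n^2),\label{eq:logdet}\\
\Theta_{n+1}^\lambda=\bar\lambda\Theta_n^\lambda+O(\beta_n).\label{eq:phase}
\end{gather}

For two different eigenvalues $\lambda,\lambda'$, the sequence
$c_k:=\tr\{\Theta_k^\lambda(\Theta_k^{\lambda'})^*\}$ is bounded, and
(\ref{eq:phase}) gives
\[
(\bar\lambda\lambda'-1)c_k=c_{k+1}-c_k+O(\beta_k).
\]
Here $\bar\lambda\lambda'\ne1$, and $\sum\beta_k/(k+1)<\infty$ by the Schwarz
inequality. Summation by parts shows that $\sum_{k<n}c_k/(k+1)$ is bounded.
Hence $\Theta_k:=\sum_\lambda\Theta_k^\lambda$ satisfies
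\begin{equation}
\sum_{k<n}\frac{\|\Theta_k\|_2^2}{k+1}=r\log n+O(1).
\label{eq:orth}
\end{equation}

Now sum the inequality
\[
(k+1)\|\alpha_k\|_2^2\ge\re\tr(\Theta_k\alpha_k^*)-\frac{\|\Theta_k\|_2^2}{4(k+1)}
\]
over $k<n$. By (\ref{eq:Delta}), (\ref{eq:logdet}) and (\ref{eq:orth}),
\[
\log\Delta_n\ge-\frac12\sum_\lambda\log\det N_n^\lambda-\frac r4\log n-C.
\]
It remains to bound each $\det N_n^\lambda$ by the product of its diagonal
entries.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $m\in\N$. If a $q$-variate process satisfies {\rm (S)} and $\dim\Y\ge m$,
then
\begin{equation}
\sum_{n=1}^\infty\frac1{n^{1/2}\Delta_n^{2/m}}<\infty.
\label{eq:main}
\end{equation}
In particular, $\Delta_n/n^{m/4}\to\infty$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The terms of the series are nonincreasing, so (\ref{eq:main}) makes them
$o(1/n)$, which is the last assertion. If $\dim\Y=\infty$, then
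$\log\Delta_n/\log n\to\infty$ by Lemma \ref{lem:infinite}, and (\ref{eq:main})
holds. Otherwise, since $\Delta_n\ge1$, we may assume that $m=\dim\Y$.

Let $S$ have $r$ Jordan blocks, of sizes $k_1,\dots,k_r$ and with eigenvalues
$\lambda_1,\dots,\lambda_r$. Let $y_j$ generate the $j$th block, so that the
vectors $e_j:=(S-\lambda_j)^{k_j-1}y_j$ are linearly independent eigenvectors.
If $r=m$, then Lemma \ref{lem:finite} and the inequality of arithmetic and
geometric means give
\[
n^{-1/2}\Delta_n^{-2/m}\le C\sum_{j=1}^m|u_{e_j}(n,0)|^2.
\]
The right-hand side is summable by Lemma \ref{lem:eigen} and
(\ref{eq:parseval}).

Suppose that $r\le m-1$. Fix $j$ and drop it from the notation. By
(\ref{eq:shift}), for $0\le t\le n$,
\[
\lambda^{-t}u_y(n-t,t)=\lambda^{-t}u_{S^ty}(n,0)
=\sum_{i=0}^{k-1}\binom ti\lambda^{-i}u_{(S-\lambda)^iy}(n,0).
\]
This is a polynomial in $t$, bounded at $t=0,\dots,n$ by $T_n^{1/2}\|y\|$
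according to Lemma \ref{lem:tail}. For $n\ge k$, its difference of order $k-1$
with step $p:=\lfloor n/k\rfloor$ equals $p^{k-1}\lambda^{1-k}u_e(n,0)$. Hence,
by (\ref{eq:Delta}),
\[
|u_e(n,0)|^2\le Cn^{2-2k}T_n\le Cn^{1-2k}\log\Delta_n.
\]
Inserting these bounds in Lemma \ref{lem:finite} and using $\sum k_j=m$, we get,
for large $n$,
\[
\Delta_n^2(\log\Delta_n)^r\ge cn^{2m-3r/2}\ge cn^{(m+3)/2}.
\]
Thus $\Delta_n\ge cn^\gamma$ for some $\gamma>m/4$, and (\ref{eq:main}) holds in
this case too.
\end{proof}

We turn to the consequences for (IPF).

\begin{corollary}\label{cor:rates}
Assume {\rm (S)}. Each of the following conditions implies {\rm (CND)}, and
hence {\rm (IPF)}:
\begin{enumerate}
\item $\sum_nn^{-1/2}\Delta_n^{-2}=\infty$.
\item {\rm (PG)} holds and $\sum_n\exp(-2\sum_{k<n}\|\alpha_k\|)=\infty$.
\item The first inequality in {\rm (\ref{eq:thresholds})} holds for all large $n$.
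\item The second inequality in {\rm (\ref{eq:thresholds})} holds for all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The sufficiency of (1) is Theorem \ref{thm:main} with $m=1$. Suppose that (PG)
holds and $\Y\ne\{0\}$. By Lemma \ref{lem:infinite}, $S$ has an eigenvector. In
the notation of Lemma \ref{lem:eigen}, we have $|u_{n+1}|\ge(1-\beta_n)|u_n|$,
because $\rho_n^{-1}\ge I_q$. Since $\sum\beta_k^2<\infty$, this gives
$|u_n|\ge c\exp(-\sum_{k<n}\beta_k)$. But $\sum|u_n|^2<\infty$, so (2) fails.

By (\ref{eq:Delta}), condition (3) gives $\Delta_n=O(n^{1/4}(\log n)^{1/2})$,
whence (1). Condition (4) gives $\ell_n=O(n^{-2})$ and
$\exp(-2\sum_{k<n}\beta_k)\ge c/(n\log n)$, whence (2).
\end{proof}

\begin{remark}
The density $|1-z|^{2d}$, $d>-1/2$, has $\alpha_n=-d/(n+1+d)$ (cf.\ \cite{H}),
so that $\Delta_n\asymp n^{d^2}$. The process with $w(z)=|1+z|BB^*$ therefore
has $\|\alpha_n\|=1/(2n+3)$. It satisfies (4) for every $q$, although $w^{-1}$
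is not integrable. On the other hand, for $w(z)=|1-z^p|^{1/2}$ with an integer
$p>4$, the function $w^{-1}$ is integrable, while $\Delta_n\asymp n^{p/16}$ and
(1) fails. So neither (1) nor the sufficient condition of \cite{IKP} implies the
other.
\end{remark}

\begin{corollary}\label{cor:spectral}
Assume {\rm (A)} and {\rm (PG)}. Then {\rm (IPF)} is equivalent to
{\rm (\ref{eq:test})}.
\end{corollary}

\begin{proof}
By \cite[Theorem 3.5]{IKP}, (IPF) means that $\Y=\{0\}$. If (\ref{eq:test})
fails, then $\Y\ne\{0\}$ by Lemma \ref{lem:pole}, since $w>0$ a.e. Conversely,
let $\Y\ne\{0\}$. By Lemmas \ref{lem:infinite} and \ref{lem:eigen}, there are
$y\in\Y\setminus\{0\}$ and $\zeta\in\T$ with $Sy=\zeta y$. Equation
(\ref{eq:S}) reads $(z-\zeta)y=az$. As $\mu$ is absolutely continuous, we have
$a\ne0$ and $az/(z-\zeta)\in L^2(\mu)$. Thus (\ref{eq:test}) fails.
\end{proof}

\begin{corollary}\label{cor:singular}
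Assume {\rm (S)} and {\rm (PG)}, and let $\gamma$ be the lower limit in
{\rm (PG)}. Then $\dim\Y\le4\gamma$. If $q=1$, then $\mu_s$ is a sum of at most
$4\gamma$ point masses.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with (\ref{eq:singular}).
\end{proof}

\begin{remark}
The hypothesis of Simon and Damanik quoted in Section \ref{sec:1} implies
$\limsup\log\Delta_n/\log n\le\gamma$, by (\ref{eq:Delta}) and summation by
parts. In Corollary \ref{cor:singular} the bound is needed only along a
subsequence.
\end{remark}

\section{Examples}\label{sec:4}

Let $\mu$ be a probability measure on $\T$ with infinite support, invariant
under complex conjugation. It is the spectral measure of a real univariate
process. The numbers $\alpha_n$ are the Verblunsky coefficients of $\mu$, and
(S) is equivalent to $\sum\alpha_n^2<\infty$. Put
\[
F_\mu(x):=\int_\T\frac{z+x}{z-x}\,\mu(dz),\qquad|x|<1.
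\]
We use three standard facts (see \cite[Sections 1.7, 2.7 and 3.2]{S}).
\begin{enumerate}
\item[(F1)] Every sequence in $(-1,1)$ is the coefficient sequence of exactly
one such $\mu$.
\item[(F2)] $\mu(\{1\})^{-1}=\sum_{n\ge0}\prod_{k<n}(1-\alpha_k)/(1+\alpha_k)$.
\item[(F3)] If $\mu$ and $\mu'$ have opposite coefficients, then
$F_\mu F_{\mu'}=1$.
\end{enumerate}
Both constructions below reverse the signs of the coefficients of a measure with
a singular part. The idea that such a singular part obstructs uniqueness for the
other measure comes from the Adamyan--Arov--Krein theory; cf.\
\cite[Theorems 2.6 and 3.1]{GKPY}.

\begin{lemma}\label{lem:example}
Let $\beta_n\in[0,1)$ satisfy
\[
\beta_n=\frac1{2n}+O\Bigl(\frac1{n\log n}\Bigr),\qquad
\sum_n\exp\Bigl(-2\sum_{k<n}\beta_k\Bigr)<\infty.
\]
Then the real univariate process with $\alpha_n=-\beta_n$ satisfies {\rm (A)},
$\dim\Y=1$ and
\begin{equation}
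\log\Delta_n=\sum_{k<n}\beta_k-\frac14\log n+O(1).
\label{eq:example}
\end{equation}
\end{lemma}

\begin{proof}
Condition (S) holds, and (\ref{eq:Delta}) gives
$\log\Delta_n=\sum_{k<n}(k+1)\beta_k^2+O(1)$. In the identity
\[
(k+1)\beta_k^2=\beta_k-\frac1{4(k+1)}+(k+1)\Bigl(\beta_k-\frac1{2k+2}\Bigr)^2
\]
the last term is summable, whence (\ref{eq:example}). In particular,
$\Delta_n=o(n^{1/2})$, so that $\dim\Y\le1$ by Theorem \ref{thm:main}.

Let $\mu$ be the spectral measure, and let $\mu'$ have the coefficients
$\beta_n$. Since $(1-\beta)/(1+\beta)\le e^{-2\beta}$, we have $\mu'(\{1\})>0$
by (F2). For $0<r<1$, the number $F_{\mu'}(r)$ is real and at least
$\mu'(\{1\})(1+r)/(1-r)$. By (F3),
\[
\int_\T\frac{\mu(dz)}{|z-r|^2}=\frac{F_\mu(r)}{1-r^2}\le\frac1{\mu'(\{1\})}.
\]
Fatou's lemma and Lemma \ref{lem:pole} show that $z/(z-1)\in\Y$. This function
spans $\Y$, and it is not in $L^2(\mu_s)$ because $w>0$ a.e. Hence $\mu_s=0$ by
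(\ref{eq:singular}), and (A) holds.
\end{proof}

The next theorem shows that the series test of Theorem \ref{thm:main} is exact.

\begin{theorem}\label{thm:sharp}
Let $m,q\in\N$, and let $L_n\ge1$ be nondecreasing. The following conditions
are equivalent:
\begin{enumerate}
\item $\sum_n1/(nL_n)<\infty$.
\item Some real $q$-variate process satisfies {\rm (A)}, $\dim\Y=m$ and
$\Delta_n=O(n^{m/4}L_n^{m/2})$.
\item Some $q$-variate process satisfies {\rm (S)}, $\dim\Y\ge m$ and
$\Delta_n=O(n^{m/4}L_n^{m/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (3), and (3) implies (1) by Theorem \ref{thm:main}. Suppose
(1). The function $g_0(t):=1/L_{\lfloor e^t\rfloor}$ is integrable on
$(0,\infty)$. We smooth it by putting
\[
g(x):=\int_0^\infty\frac{t\,g_0(t)}{t^2+x^2}\,dt,\qquad x>0.
\]
Then $g$ is decreasing, $x^2g(x)$ is increasing, and
$\int_0^\infty g=(\pi/2)\int_0^\infty g_0<\infty$. Restricting the integral to
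$t\le\log n$, we also get $g(\log n)\ge(\log2)/(2L_n)$ for $n\ge2$.

Let $G_n:=g(\log n)/n$ for $n\ge3$; this sequence is summable. Define
$\beta_0=\beta_1=\beta_2=0$ and $\beta_n:=\frac12\log(G_n/G_{n+1})$ for $n\ge3$.
The two monotonicity properties of $g$ give
\[
0\le\beta_n-\frac12\log\Bigl(1+\frac1n\Bigr)\le\frac1{n\log n},\qquad n\ge3.
\]
Moreover, $\exp(-2\sum_{k<n}\beta_k)=G_n/G_3$. So Lemma \ref{lem:example}
yields a process $\{\xi(k)\}$ with (A), $\dim\Y=1$ and
\[
\Delta_n(\xi)\asymp n^{1/4}g(\log n)^{-1/2}=O(n^{1/4}L_n^{1/2}).
\]

Take uncorrelated copies $\xi^{(0)},\dots,\xi^{(m-1)}$ of $\xi$, and put
$X(mk+j):=\xi^{(j)}(k)$. If $\xi$ has density $w$, then $X$ has density
$w(z^m)$, so it satisfies (A). Its space $\Y$ is the orthogonal sum of those of
the copies, and $\Delta_n(X)\le\Delta_{mn}(X)=\Delta_n(\xi)^m$. Finally, adding
$q-1$ white noise components, uncorrelated with $X$ and with each other, changes
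neither $\Y$ nor $\Delta_n$. This proves (2).
\end{proof}

\begin{corollary}\label{cor:rates-sharp}
For every $q\in\N$ and $\varepsilon>0$, there is a real $q$-variate process
which satisfies {\rm (A)} but not {\rm (IPF)}, and for which, for all large $n$,
\[
\delta_n\le\frac1{4n}\Bigl(1+\frac{2+\varepsilon}{\log n}\Bigr),\qquad
\|\alpha_n\|\le\frac1{2n}\Bigl(1+\frac{1+\varepsilon}{\log n}\Bigr).
\]
\end{corollary}

\begin{proof}
As above, we may assume that $q=1$. Choose $1<p<1+\varepsilon/2$. Let
$\beta_n:=(1+p/\log n)/(2n)$ for large $n$, and $\beta_n:=0$ otherwise. Then
$\exp(-2\sum_{k<n}\beta_k)\asymp n^{-1}(\log n)^{-p}$, so that Lemma
\ref{lem:example} applies. The resulting process fails (IPF) by
\cite[Theorem 3.5]{IKP}, and
\[
\delta_n=-\sum_{k\ge n}\log(1-\beta_k^2)
=\frac1{4n}\Bigl\{1+\frac{2p}{\log n}+O\Bigl(\frac1{(\log n)^2}\Bigr)\Bigr\}.
\qedhere
\]
\end{proof}

Our last example shows that (PG) is the right growth condition in Lemma
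\ref{lem:infinite} and Corollary \ref{cor:spectral}. Compare Kiselev's
construction \cite{K} of singular continuous spectrum for Schr\"odinger
operators just beyond Coulomb decay.

\begin{theorem}\label{thm:cantor}
Let $\kappa_n\to\infty$. There is a real univariate process satisfying
{\rm (A)}, with bounded spectral density, such that $\Delta_n\le n^{\kappa_n}$
for all large $n$ and {\rm (\ref{eq:test})} holds, but $\dim\Y=\infty$. In
particular, {\rm (IPF)} fails.
\end{theorem}

\begin{proof}
Choose integers $2\le n_1<n_2<\cdots$ with $\kappa_n\ge2^{j+2}$ for $n\ge n_j$.
Let $\theta_1:=1$ and $\theta_{j+1}:=\min(\theta_j/3,n_{j+1}^{-3})$. Let $\nu$
be the law of $\exp(i\sum_{k\ge1}\pm\theta_k)$ with independent fair signs, and
let $\nu_j$ be the law obtained by stopping the sum at $k=j$. The measure $\nu$
is invariant under conjugation, singular and free of atoms.

Put $\mu':=(\sigma+\nu)/2$. Its innovation variance is $1/2$, so
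$\Delta_n(\mu')=\det(I_n+\Gamma_n(\nu))$. Let $n_j\le n<n_{j+1}$. The matrix
$\Gamma_n(\nu_j)$ has trace $n$ and rank at most $2^j$. The entries of
$\Gamma_n(\nu)-\Gamma_n(\nu_j)$ are at most $\frac32n\theta_{j+1}$ in modulus,
so its norm is at most $3/(2n)$. Hence
\[
\log\Delta_n(\mu')\le2^j\log(1+n)+\frac32\le2^{j+2}\log n\le\kappa_n\log n.
\]

Let $\mu$ have the coefficients opposite to those of $\mu'$. By
(\ref{eq:Delta}), $\Delta_n(\mu)=\Delta_n(\mu')$. Write $F:=F_\mu$ and
$G:=F_{\mu'}$, so that $F=1/G$ by (F3). Since $\re G\ge1/2$ in the disk,
\begin{equation}
|F|^2\le2\re F
\label{eq:F}
\end{equation}
there, and $F$ is a bounded outer function with $F(0)=1$. Thus $\mu$ has the
bounded density $w=\re F$. As $\nu$ is singular, $\re G=1/2$ a.e.\ on $\T$,
whence $w=|F|^2/2$ and (A) holds.

By Beurling's theorem, a function $y$ lies in the closure of the polynomials in
$z$ in $L^2(\mu)$ exactly when $yF$ is in the Hardy class $H_2$. Take
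$y:=G-1$. Then $yF=1-F\in zH_2$, so $y\in M_{(-\infty,-1]}$. On $\T$ we have
$\bar y=-G$, so that $\bar yF=-1\in H_2$ and $y\in M_{[0,\infty)}$. Therefore
$\Y\ne\{0\}$.

To prove (\ref{eq:test}), suppose that $\int|z-\zeta|^{-2}\mu(dz)<\infty$ for
some $\zeta\in\T$. Then $\tau:=\int(z+\zeta)(z-\zeta)^{-1}\mu(dz)$ is purely
imaginary, and, for $0<r<1$,
\[
|F(r\zeta)-\tau|\le\int_\T\frac{2(1-r)\,\mu(dz)}{|z-r\zeta||z-\zeta|}\le C(1-r).
\]
Letting $r\uparrow1$ in (\ref{eq:F}), we get $\tau=0$. Hence
$(1-r)|G(r\zeta)|\ge1/C$. But $(1-r)G(r\zeta)\to2\mu'(\{\zeta\})=0$ by dominated
convergence, a contradiction.

As in the proof of Corollary \ref{cor:spectral}, (\ref{eq:test}) implies that
$S$ has no eigenvector. Since $\Y\ne\{0\}$, we conclude that $\dim\Y=\infty$.
\end{proof}

\end{document}
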